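\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hD}{\hat{\Delta}}

\title{A Short Proof of the Oracle Inequality\\ for Kernel Mean Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical kernel mean can be shrunk toward the origin by an amount
estimated from the sample. The main theorem of \citet{M16} says that the
resulting risk exceeds that of the best fixed shrinkage by at most
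$O(n^{-3/2})$, a remainder that \citet{US22} reduced to $O(n^{-2})$. Both
results rest on Bernstein inequalities in Hilbert space and assume moments of
every order. We give a one-page proof from the Cauchy--Schwarz inequality and a
variance computation. It needs only four moments and gives the $n^{-2}$ bound,
with explicit constants, for every $n\ge2$. We also show that the published
statement needs two corrections: the kernel mean must be non-zero, and the
accompanying lower bound holds only up to the same remainder.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the analysis of data-driven shrinkage in
a reproducing kernel Hilbert space (RKHS). Let $k$ be a continuous kernel on a
separable topological space $\mathcal{X}$, with RKHS $\HH$, and let
$x_1,\dots,x_n$ be independent draws from a distribution $\PP$ with
$\int k(x,x)\,d\PP(x)<\infty$. The kernel mean and its empirical estimator are
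\[
\mu\triangleq\int k(\cdot,x)\,d\PP(x)
\qquad\text{and}\qquad
\hmu\triangleq\frac1n\sum_{i=1}^n k(\cdot,x_i).
\]

In the spirit of \citet{JS61}, \citet{M16} studied the estimators
$\hmu_\alpha\triangleq(1-\alpha)\hmu$ and their risks
$\Delta_\alpha\triangleq\E\|\hmu_\alpha-\mu\|^2$. The best constant $\alpha_*$
depends on $\PP$, so they replaced it by a plug-in estimate $\ta$, defined in
\eqref{eq:ta} below, and called $\hmu_{\ta}$ the B-KMSE. For a scalar mean this
rule goes back to \citet{T68}. The central guarantee of \citet{M16} is their
Theorem~7. Under Bernstein conditions on all moments of $\|k(\cdot,x)-\mu\|$ and
of $|k(x,x)-\E k(x,x)|$, it asserts that, as $n\to\infty$,
\begin{gather}
|\ta-\alpha_*|=O_\PP(n^{-3/2}),\qquad
\bigl|\|\hmu_{\ta}-\mu\|-\|\hmu_{\alpha_*}-\mu\|\bigr|=O_\PP(n^{-3/2}),
\label{eq:prob}\\
\Delta_{\ta}\le\min_{\alpha\in\R}\Delta_\alpha+O(n^{-3/2}).
\label{eq:oracle}
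\end{gather}
Its proof tacitly assumes $\mu\ne0$, through the estimate $\alpha_*=O(n^{-1})$.
The statement also includes the inequality
$\min_\alpha\Delta_\alpha\le\Delta_{\ta}$, for which no argument is given.

The difficulty is that $\ta$ is a ratio whose random denominator can be small.
\citet{M16} derive exponential deviation bounds for four empirical quantities,
carry them through the ratio, and integrate the resulting tail in two regimes.
The closest later work known to us is \citet[Theorem~2]{US22}, which treats
$U$-statistics of any order and improves the remainder in \eqref{eq:oracle} to
$O(n^{-2})$, again by Bernstein-type inequalities. Both papers note that the
moment conditions can be relaxed if one accepts a slower rate (see their Remarks
8(v) and 1(iv), respectively).

Our observation is that the denominator never has to be bounded from below. It
can be small only when $\hmu$ is far from $\mu$, and a single use of the
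Cauchy--Schwarz inequality turns this into a bound on $\ta$ that holds for
\emph{every} sample. With no exceptional event to control, one can take
expectations directly.

\subsection{Contributions}
\begin{enumerate}
\item In Section~\ref{sec:main} (see Theorem~\ref{thm:main}), we obtain
\eqref{eq:prob} and a two-sided, finite-sample form of \eqref{eq:oracle} with
remainder $O(n^{-2})$, assuming only $\mu\ne0$ and a fourth moment. The proof, in
Section~\ref{pf:main}, invokes no exponential inequality and no result from the
papers above.
\item In Section~\ref{sec:sharp}, we show that nothing true in the original
statement has been given up. All three rates fail when $\mu=0$
(Proposition~\ref{prop:zero}), and the inequality
$\min_\alpha\Delta_\alpha\le\Delta_{\ta}$ can fail for all large $n$ even when
$\mu\ne0$ (Example~\ref{ex:linear}). These results play no part in the proof of
Theorem~\ref{thm:main}.
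\end{enumerate}

\section{Oracle Inequality for the Shrinkage Estimator}

We fix notation, state the theorem, and then examine whether it can be
strengthened.

\subsection{Definitions \& Notation}

Norms and inner products are those of $\HH$, and $n\ge2$ throughout. Put
\[
\xi_i\triangleq k(\cdot,x_i)-\mu,\quad
e\triangleq\hmu-\mu=\frac1n\sum_{i=1}^n\xi_i,\quad
m\triangleq\|\mu\|,\quad
v\triangleq\E\|\xi_1\|^2,\quad
M\triangleq\E\|\xi_1\|^4 .
\]
Then $v^2\le M$, $\E e=0$, and the risk of $\hmu$ is
$\Delta\triangleq\E\|e\|^2=v/n$. For constant $\alpha$ we have
$\hmu_\alpha-\mu=(1-\alpha)e-\alpha\mu$, so
$\Delta_\alpha=(1-\alpha)^2\Delta+\alpha^2m^2$. Minimizing this quadratic gives,
as in \citet[Theorem~1]{M16},
\begin{equation}\label{eq:star}
\alpha_*=\frac{\Delta}{\Delta+m^2},\qquad
\min_{\alpha\in\R}\Delta_\alpha=\Delta_{\alpha_*}=\Delta-\alpha_*\Delta .
\end{equation}
The B-KMSE estimates $\Delta$ by
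\begin{equation}\label{eq:hD}
\hD\triangleq\frac1{n^2}\sum_{i}k(x_i,x_i)
-\frac1{n^2(n-1)}\sum_{i\ne j}k(x_i,x_j)
=\frac1{2n^2(n-1)}\sum_{i\ne j}\|\xi_i-\xi_j\|^2\ge0,
\end{equation}
and $\alpha_*$ by
\begin{equation}\label{eq:ta}
\ta\triangleq\frac{\hD}{\hD+\|\hmu\|^2}\in[0,1],
\qquad\text{so that}\qquad
\ta\|\hmu\|^2=(1-\ta)\hD .
\end{equation}
If the denominator vanishes we set $\ta=0$, and the last identity still holds.

\subsection{Data-Dependent Shrinkage}\label{sec:main}

The following result compares the B-KMSE with the oracle $\hmu_{\alpha_*}$.

\begin{theorem}\label{thm:main}
Suppose $\mu\ne0$ and $M<\infty$. Then both rates in \eqref{eq:prob} hold, and
for every $n\ge2$,
\begin{equation}\label{eq:main}
\Bigl|\,\E\|\hmu_{\ta}-\mu\|^2-\min_{\alpha\in\R}\E\|\hmu_\alpha-\mu\|^2\Bigr|
\le\frac1{n^2}\left(\frac{37M}{m^2}+\frac{3\sqrt{vM}}{m}\right).
\end{equation}
\end{theorem}
\begin{proof}
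See Section~\ref{pf:main}.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The first Bernstein condition of \citet{M16}, taken with exponent four,
already gives $M<\infty$. The second is not needed. Since \eqref{eq:main} implies
\eqref{eq:oracle}, weakening the moment conditions to $M<\infty$ costs nothing in
the rate.
\item The proof uses only that the $k(\cdot,x_i)$ are i.i.d.\ elements of a
separable Hilbert space. Applied to $k(\cdot,x_i)-f^*$, it covers shrinkage
toward any fixed $f^*\ne\mu$, with $m=\|\mu-f^*\|$. It therefore also gives the
rates of \citet[Theorem~2]{US22} for $U$-statistics of order one. We do not treat
their higher-order results.
\end{enumerate}
\end{remark}

\subsection{Sharpness of Theorem~\ref{thm:main}}\label{sec:sharp}

We first show that the assumption $\mu\ne0$ is necessary. If $\mu=0$ and $v=0$,
then $\alpha_*$ is undefined. The remaining case is as follows.

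\begin{proposition}\label{prop:zero}
If $\mu=0$ and $v>0$, then both claims in \eqref{eq:prob} are false, and so is
\eqref{eq:oracle}.
\end{proposition}
\begin{proof}
See Section~\ref{pf:zero}.
\end{proof}

This case does arise under the Bernstein conditions: take $k(x,y)=xy$ and $\PP$
uniform on $\{-1,1\}$. We turn next to the lower bound. Because $\ta$ is random,
the optimality of $\alpha_*$ among constants does not imply
$\Delta_{\alpha_*}\le\Delta_{\ta}$. The next result identifies the leading term
of the difference.

\begin{proposition}\label{prop:limit}
If $\mu\ne0$ and $\E\|\xi_1\|^6<\infty$, then
\[
\lim_{n\to\infty}n^2(\Delta_{\ta}-\Delta_{\alpha_*})
=L\triangleq\frac{4v\,\E\langle\xi_1,\mu\rangle^2}{m^4}
-\frac{2\,\E\bigl[\|\xi_1\|^2\langle\xi_1,\mu\rangle\bigr]}{m^2}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:limit}.
\end{proof}

Both signs of $L$ occur. In the two examples below $k(x_1,x_1)$ is bounded, so
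the Bernstein conditions hold.

\begin{example}[Linear kernel]\label{ex:linear}
Let $k(x,y)=xy$ on $\R$, so that $\HH$ is identified with $\R$, and let
$\PP=\frac34\delta_1+\frac14\delta_2$. Then $m=\frac54$, $v=\frac3{16}$ and
$\E\xi_1^3=\frac3{32}$, which gives
\[
L=\frac{4v^2}{m^2}-\frac{2\,\E\xi_1^3}{m}=\frac9{100}-\frac{15}{100}<0 .
\]
Hence $\Delta_{\ta}<\min_\alpha\Delta_\alpha$ for all large $n$. The lower bounds
stated in \citet[Theorem~7]{M16} and \citet[Theorem~2(iv)]{US22} thus need a
remainder of order $n^{-2}$, which \eqref{eq:main} supplies in our setting.
\end{example}

\begin{example}[Gaussian kernel]
Let $k$ be a Gaussian kernel with $k(x,x)=1$, and let $\PP$ be a non-degenerate
Gaussian distribution on $\R^d$. Then
$\|\xi_1\|^2=1-m^2-2\langle\xi_1,\mu\rangle$, $v=1-m^2$ and
$\langle\xi_1,\mu\rangle=\mu(x_1)-m^2$. Therefore $L=4\Var(\mu(x_1))/m^4$. This
is positive, since the function $\mu$ is continuous and non-constant and $\PP$
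has full support. So the order $n^{-2}$ cannot be improved in the upper bound
either.
\end{example}

\section{Proofs}

Section~\ref{pf:main} relies only on \eqref{eq:star}--\eqref{eq:ta}. The other
two subsections prove the sharpness results.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $T\triangleq\hD+\|e\|^2$. The first two bounds hold for every sample.

\medskip\noindent\textbf{Bound on $\ta$:}
By the triangle inequality, \eqref{eq:ta}, and Cauchy--Schwarz in $\R^2$,
\begin{equation}\label{eq:key}
\sqrt{\ta}\,\max\{m,\|\hmu\|\}
\le\sqrt{\ta}\,\|\hmu\|+\sqrt{\ta}\,\|e\|
=\sqrt{1-\ta}\,\sqrt{\hD}+\sqrt{\ta}\,\|e\|
\le\sqrt T .
\end{equation}

\medskip\noindent\textbf{Bound on $|\ta-\alpha_*|$:}
By \eqref{eq:star}, $(\Delta+m^2)(\ta-\alpha_*)=\ta m^2-(1-\ta)\Delta$. Adding
$0=(1-\ta)\hD-\ta\|\hmu\|^2$ gives an identity that also appears in the proof of
\citet{M16}:
\begin{equation}\label{eq:id}
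(\Delta+m^2)(\ta-\alpha_*)=(1-\ta)(\hD-\Delta)+\ta\,(m^2-\|\hmu\|^2).
\end{equation}
The last term is at most $\ta(m+\|\hmu\|)\|e\|$ in absolute value, and
$\ta m(m+\|\hmu\|)\le2T$ by \eqref{eq:key}. Hence
\begin{equation}\label{eq:diff}
m^2|\ta-\alpha_*|\le|\hD-\Delta|+\frac{2T\|e\|}{m}.
\end{equation}

\medskip\noindent\textbf{Bounds on second moments:}
As usual for $U$-statistics \citep{H48}, separate the diagonal and off-diagonal
sums
\[
V\triangleq\frac1{n^2}\sum_i\|\xi_i\|^2,\qquad
W\triangleq\frac2{n^2}\sum_{i<j}\langle\xi_i,\xi_j\rangle .
\]
Then $\|e\|^2=V+W$, and \eqref{eq:hD} gives $\hD=V-\frac{W}{n-1}$, so
$T=2V+\frac{n-2}{n-1}W$. We have $\E V=\Delta$, $\Var V=(M-v^2)/n^3$ and
$\E V^2\le M/n^2$. A product of inner products in which some $\xi_i$ occurs
exactly once has mean zero. Thus $\E[VW]=\E W=0$ and
$\E W^2=4n^{-4}\binom n2\E\langle\xi_1,\xi_2\rangle^2\le2(n-1)v^2/n^3$. Since
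$v^2\le M$,
\begin{equation}\label{eq:mom}
\E(\hD-\Delta)^2=\Var V+\frac{\E W^2}{(n-1)^2}\le\frac{2M}{n^3},
\qquad
\E T^2\le4\,\E V^2+\E W^2\le\frac{6M}{n^2}.
\end{equation}

\medskip\noindent\textbf{Bounds in probability:}
By \eqref{eq:mom} and Markov's inequality, $|\hD-\Delta|=O_\PP(n^{-3/2})$ and
$\|e\|^2\le T=O_\PP(n^{-1})$. So \eqref{eq:diff} gives the first claim in
\eqref{eq:prob}. The second follows because its left side is at most
$\|\hmu_{\ta}-\hmu_{\alpha_*}\|\le|\ta-\alpha_*|\,(m+\|e\|)$.

\medskip\noindent\textbf{Bound on the risk:}
Expand $\|\hmu_{\ta}-\mu\|^2=\|e-\ta\hmu\|^2$, using
$\langle e,\hmu\rangle=\|e\|^2+\langle e,\mu\rangle$ and \eqref{eq:ta}. Since
$\alpha_*\langle e,\mu\rangle$ has mean zero,
\begin{equation}\label{eq:D}
\Delta_{\ta}-\Delta=\E D,\qquad
D\triangleq\ta(1-\ta)\hD-2\ta\|e\|^2-2(\ta-\alpha_*)\langle e,\mu\rangle .
\end{equation}
By \eqref{eq:key}, \eqref{eq:diff} and $\|e\|^2\le T$,
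\begin{equation}\label{eq:Dbound}
|D|\le2\ta T+2m\|e\|\,|\ta-\alpha_*|
\le\frac{6T^2}{m^2}+\frac{2\|e\|\,|\hD-\Delta|}{m}.
\end{equation}
Finally, $|\Delta-\Delta_{\alpha_*}|\le\Delta^2/m^2\le M/(n^2m^2)$ by
\eqref{eq:star}. So \eqref{eq:mom} and Cauchy--Schwarz yield
\[
|\Delta_{\ta}-\Delta_{\alpha_*}|
\le\frac{M}{n^2m^2}+\frac{36M}{n^2m^2}
+\frac2m\sqrt{\frac vn\cdot\frac{2M}{n^3}},
\]
which implies \eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:zero}}\label{pf:zero}

Here and in the next subsection we use the central limit theorem in a separable
Hilbert space \citep[Chapter~10]{LT91}: if the $\eta_i$ are i.i.d.\ and centered
with $\E\|\eta_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}\eta_i$ converges in
distribution, written $\Rightarrow$, to a centered Gaussian element with the
covariance of $\eta_1$.

Since $\mu=0$, we have $\alpha_*=1$, $\hmu_{\alpha_*}=\mu$ and
$\Delta_{\alpha_*}=0$. The law of large numbers gives $nV\to v$, and the bound on
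$\E W^2$ above needs only $v<\infty$. Hence $n\hD\to v$ in probability. Also
$\sqrt n\,\hmu\Rightarrow G$ with $\E\|G\|^2=v>0$. Therefore
\[
|\ta-\alpha_*|\Rightarrow B\triangleq\frac{\|G\|^2}{v+\|G\|^2},
\qquad
\sqrt n\,\|\hmu_{\ta}-\mu\|\Rightarrow B\|G\| .
\]
Neither limit is almost surely zero, so both claims in \eqref{eq:prob} fail.
Fatou's lemma gives $\liminf_n n\Delta_{\ta}\ge\E[B^2\|G\|^2]>0$, so
\eqref{eq:oracle} fails too.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}\label{pf:limit}

Apply the central limit theorem to $\eta_i=(\xi_i,\|\xi_i\|^2-v)\in\HH\times\R$.
As $W=O_\PP(n^{-1})$, we obtain
$(\sqrt n\,e,\;n^{3/2}(\hD-\Delta))\Rightarrow(G,g)$, a centered Gaussian pair
with the covariance of $\eta_1$. In particular $n\hD\to v$ and $n\ta\to v/m^2$ in
probability. Substituting $m^2-\|\hmu\|^2=-2\langle e,\mu\rangle-\|e\|^2$ in
\eqref{eq:id}, and the result in \eqref{eq:D}, we find by Slutsky's lemma that
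\[
n^2D\Rightarrow\frac{v^2}{m^2}-\frac{2v\|G\|^2}{m^2}
-2\left(\frac g{m^2}-\frac{2v\langle G,\mu\rangle}{m^4}\right)
\langle G,\mu\rangle .
\]
The limit has mean $L-v^2/m^2$.

To pass to expectations we check uniform integrability. In the expansion of
$\E\|\sum_i\xi_i\|^6$ into products of three inner products, only terms in which
no index occurs exactly once survive. There are $O(n^3)$ of these, each at most
$\E\|\xi_1\|^6$ by H\"older's inequality. So $\sqrt n\|e\|$ is bounded in $L^6$.
Next, $\hD=(nV-\|e\|^2)/(n-1)\le2V$ and $\E(nV)^3\le\E\|\xi_1\|^6$, so $nT$ is
bounded in $L^3$. By \eqref{eq:mom}, $n^{3/2}(\hD-\Delta)$ is bounded in $L^2$.
Now \eqref{eq:Dbound} and H\"older's inequality show that $n^2D$ is bounded in
$L^{3/2}$, and hence uniformly integrable.

Thus $n^2(\Delta_{\ta}-\Delta)\to L-v^2/m^2$. By \eqref{eq:star},
$n^2(\Delta-\Delta_{\alpha_*})\to v^2/m^2$. Adding the two limits completes the
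proof.\qed

\section{Conclusion and Discussion}

The oracle inequality for the B-KMSE comes down to the pointwise bound
$\ta\|\mu\|^2\le\hD+\|\hmu-\mu\|^2$ and two second moments. This removes the
concentration inequalities from earlier treatments and gives the optimal order
$n^{-2}$ under a fourth moment. The constant in \eqref{eq:main} does not involve
the dimension of $\HH$, but it grows as $\mu$ approaches the origin, where
Proposition~\ref{prop:zero} shows that the excess risk is at least of order
$n^{-1}$. For guarantees of a different kind, on relative risk as the effective
dimension grows, see \citet{BFM24}.

\end{document}
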